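# Distortion $1+\varepsilon$ for $k$-Committee Election: Deterministic Mechanisms and Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ agents in an unknown metric space must elect $k$ of its members so as to minimize the sum of the $\ell$ largest distances from an agent to the committee. A mechanism sees the agents' rankings and may ask for individual distances. Pulyassary and Swamy gave a randomized mechanism for this problem that has a large constant distortion and makes $O(k^2\log^2 n\log\ell)$ queries in total.

We show that distortion $1+\varepsilon$ can be achieved deterministically, and we determine how many queries this takes. With $\lambda=\lceil \ell/k\rceil$, our mechanism makes $O_\varepsilon(k\log n+\frac n\lambda\log 2\lambda)$ queries, which is $O_\varepsilon(k\log n)$ for $k$-median. For small fixed $\varepsilon$ and $k\le n^{0.99}$, this is optimal up to a constant factor for every $\ell$, even among randomized mechanisms. When $k$ and $\ell$ are at most a small fraction of $n$, any distortion below $2$ requires $\Omega(n/\lambda)$ queries. In contrast, a randomized mechanism achieves distortion $2+\varepsilon$ for every $\ell$ with $O_\varepsilon(k^2\log n)$ queries.

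## 1 Introduction

Rankings are easier to collect than numerical costs, but they say less about how good an outcome is. *Distortion* [16] measures the resulting loss. It is the worst-case ratio between the cost of the chosen outcome and that of the best one.

We study distortion in $k$-committee election. A set $\mathcal C$ of $n$ agents lies in a metric space with distance function $d$, and the agents are also the candidates. Each agent ranks all agents by distance from herself. A committee $S$ has at most $k$ members, and agent $j$ pays $d(j,S)=\min_{s\in S}d(j,s)$. The $\mathrm{Top}_\ell$-cost of $S$ is the sum of the $\ell$ largest payments. Minimizing it is the *$\ell$-centrum problem*, whose extreme cases are $k$-center ($\ell=1$) and $k$-median ($\ell=n$).

For $k\ge3$, rankings alone give no bounded distortion [2, 3, 17]. A *mechanism* is therefore allowed to make *value queries*, each of which reveals one distance. As in [17], we reserve the word *algorithm* for a procedure that is given the entire metric.

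Pulyassary and Swamy [17] obtained constant distortion, with constant probability, from $O(k^2\log^2 n\log\ell)$ queries in total. The constant in their analysis exceeds $300$ even if the final clustering problem is solved exactly. We ask how close to optimal a mechanism can get with few queries.

### 1.1 Our contributions

Throughout, $\lambda=\lceil\ell/k\rceil$, and $\mathit{OPT}(d)$ is the optimal $\mathrm{Top}_\ell$-cost under $d$. Our main result is an almost lossless reduction to the problem in which the metric is known.

**Theorem 1.1.** *For every $\varepsilon\in(0,\frac12]$, a deterministic polynomial-time procedure makes*
$$O\Bigl(\varepsilon^{-3}\log^3\tfrac1\varepsilon\cdot\bigl(k\log n+\tfrac n\lambda\log 2\lambda\bigr)\Bigr)$$
*value queries and returns a metric $\bar d\ge d$ with $\mathit{OPT}(\bar d)\le(1+\varepsilon)\mathit{OPT}(d)$. Running any $\rho$-approximation algorithm for $\ell$-centrum on $\bar d$ therefore gives distortion $\rho(1+\varepsilon)$.*

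An exact solver gives distortion $1+\varepsilon$. The $(5+\varepsilon)$-approximation of Chakrabarty and Swamy [4] gives distortion $5+O(\varepsilon)$ in polynomial time, and any better algorithm carries over in the same way.

The term $n/\lambda$ is large when $\ell$ is small. It can be avoided at the price of a factor $2$.

**Theorem 1.2.** *For all $\varepsilon,\delta\in(0,\frac12]$, a randomized polynomial-time procedure makes $O(\varepsilon^{-4}\log^3\frac1\varepsilon\cdot k^2\log n\log\frac1\delta)$ value queries and returns a metric $\bar d\ge d$ that satisfies $\mathit{OPT}(\bar d)\le(2+\varepsilon)\mathit{OPT}(d)$ with probability at least $1-\delta$.*

The following lower bounds complement both theorems.

**Theorem 1.3.** *There is a constant $c>0$ with the following property. Let $k\le cn$, and consider a randomized mechanism, of any running time, that makes at most $Q$ queries.*

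*(a) If $\ell\le cn$ and $Q\le cn/\lambda$, then on some instance its cost ratio is at least $2$ with probability at least $3/5$.*

*(b) For every $\ell$, if $Q\le c\,\frac n\lambda\log2\lambda$, then on some instance its cost ratio is at least $73/72$ with probability at least $3/5$.*

The function $\log(2\lambda)/\lambda$ is non-increasing on the positive integers, and $\lambda\le\lceil n/k\rceil$. Hence $\frac n\lambda\log2\lambda\ge\frac k2\log\frac{2n}k$, and we obtain the following.

**Corollary 1.4.** *Fix $0<\varepsilon<1/72$ and $\gamma>0$. For large $n$, all $k\le n^{1-\gamma}$ and all $\ell$, the total query complexity of distortion $1+\varepsilon$ is $\Theta(\frac n\lambda\log2\lambda)$, for both deterministic and randomized mechanisms. For $k$-median it is $\Theta(k\log n)$.*

| Objective | Distortion | Total queries | Type | Reference |
|---|---|---|---|---|
| $k$-median | $O(1)$, bicriteria | $O(k^4\log^5n)$ | randomized | [2] |
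| any $\ell$ | $O(1)$ | $O(k^2\log^2n\log\ell)$ | randomized | [17] |
| any $\ell$ | $O(1)$ | $O(k\log n)$ | deterministic | Theorem 3.1 |
| any $\ell$ | $2+\varepsilon$ | $O(k^2\log n)$ | randomized | Theorem 1.2 |
| any $\ell$ | $1+\varepsilon$ | $\Theta(\frac n\lambda\log2\lambda)$ | deterministic | Corollary 1.4 |
| $k$-median | $1+\varepsilon$ | $\Theta(k\log n)$ | deterministic | Corollary 1.4 |

*Table 1: Bounds for small fixed $\varepsilon$. The last two rows assume $k\le n^{1-\Omega(1)}$.*

**Technical contributions and overview.** We take $\bar d$ to be the largest metric that agrees with the rankings and the answers received. It never understates a cost, so we only need some near-optimal committee to be cheap under $\bar d$. Since we do not know that committee, we must prepare for every possible member. There are three ingredients.

1. **Inference in two directions (Section 2.1).** Suppose a query shows that $d(j^*,s)\le\theta$. The same bound holds for every agent $j$ whom $s$ prefers to $j^*$, and then for $d(j,s')$ whenever $j$ prefers $s'$ to $s$. Choosing queries by weighted medians, we use $O(\frac n\tau\log2\tau)$ of them to leave each of the $n$ candidates with fewer than $\tau$ agents whose distance has not been compared with $\theta$. A committee has only $k$ members, so a tolerance $\tau$ proportional to $\ell/k$ is affordable.

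2. **A deterministic coarse solution (Section 3).** We find a constant-factor committee $B$ with $O(k\log n)$ queries. It determines which thresholds matter for each agent.

3. **Few scales per center (Section 4).** Treating every distance scale around every member of $B$ would cost another logarithmic factor. We perform binary searches at only $O_\varepsilon(k)$ center–scale pairs. A candidate whose distance to $B$ falls at a skipped scale can be exchanged for a member of $B$ at negligible cost. For every other candidate, the first ingredient is needed at only $O(\log\frac1\varepsilon)$ scales.

### 1.2 Related work

Metric distortion was introduced by Anshelevich et al. [1], and the optimal deterministic bound for a single winner is $3$ [11]. Burkhardt et al. [2] studied the present model for $k$-center and $(k,z)$-clustering. Their results include distortion $2$ for $k$-center with $O(k^2)$ queries, and a lower bound of $\Omega(k+\log\log n)$ queries for constant-distortion $k$-median. Theorem 1.2 extends their factor $2$, up to $\varepsilon$, to all $\ell$.

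Pulyassary and Swamy [17] also bound the number of queries per agent, including when candidates differ from agents. We consider only the setting of their total-query bound. On the line, Fotakis et al. [8] obtain distortion $5$ deterministically with $O(k\log n)$ queries. Gadekar et al. [10] study $k$-center with group quotas.

Rankings are essential to Theorem 1.1. Without them, a deterministic $(4-\varepsilon)$-approximation for $1$-median needs $\Omega(n^2)$ queries [5]; see [6] for general $k$.

We use several known ideas.

- Computing a consistent metric by linear programming and passing it to a black-box algorithm comes from [17].
- Querying geometrically spaced positions of a ranking appears in [2].
- Our threshold subroutine solves an approximate version of the problem of identifying an order ideal, studied by Linial and Saks [14]. Weighted-median pruning is familiar from selection in sorted matrices [9] and is also used in [10].
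- Our nets come from farthest-first traversal [12], for which [2] give a different approximate implementation with linearly many queries. Our count of the relevant scales follows the usual one for net-trees [13].
- The halving loop in Section 3 is a deterministic counterpart of successive sampling [15].
- The sampling in Section 4.2 resembles the randomized greedy method for $k$-center with outliers [7].

## 2 Preliminaries

Let $n\ge2$ and $1\le k,\ell\le n$. Logarithms are to base $2$, and $z^+=\max\{z,0\}$. Distinct agents may be at distance $0$.

Agent $j$ has a total order $\succeq_j$ on $\mathcal C$. A metric $d'$ is *consistent* with these orders if $a\succeq_j b$ implies $d'(j,a)\le d'(j,b)$. The true metric $d$ is consistent, and we may assume that each agent ranks herself first. We write $\mathit{top}_S(j)$ for the favorite of $j$ in $S$.

For a nonnegative vector $v$, let $\mathrm{Top}_\ell(v)$ be the sum of its $\ell$ largest entries. This function is monotone, homogeneous and subadditive, and it is at most $\sum_jv_j$. The cost of $S$ under $d'$ is $\mathrm{Top}_\ell(d'(\mathcal C,S))$, where $d'(\mathcal C,S)=(d'(j,S))_{j\in\mathcal C}$. We abbreviate $\mathit{OPT}(d)$ to $\mathit{OPT}$ and fix an optimal committee $S^*$.

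**The ceiling metric.** Our mechanisms begin by asking one agent for the distance to her last choice. From then on, the consistent metrics that agree with all answers so far form a bounded polytope containing $d$. This polytope is closed under pointwise maxima. It therefore has a pointwise largest element $\bar d$, which a linear program finds by maximizing the sum of all distances. We use the following consequence throughout.

**Fact 2.1.** *The metric $\bar d$ is consistent with the rankings, satisfies $\bar d\ge d$, and equals $d$ on queried pairs. Further queries can only decrease it.*

The operation $\mathrm{Search}(x,\theta)$ finds the set $\{y:d(x,y)\le\theta\}$ by binary search in $\succeq_x$ and queries its last member. It makes $O(\log n)$ queries. Afterwards, $\bar d(x,y)\le\theta$ for every $y$ in this set.

### 2.1 Comparing many distances with a threshold

> **Mechanism Threshold$(R,K,\theta,\tau)$**
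>
> **Input:** rows $R\subseteq\mathcal C$, columns $K\subseteq\mathcal C$, a threshold $\theta$, and a real tolerance $\tau\ge1$.
>
> Initially all pairs in $R\times K$ are *open*. A column is *active* if it has at least $\tau$ open pairs. Repeat the following while some column is active.
>
> 1. Let $E$ be the set of open pairs in active columns. For $(j,s)\in E$, let $w(j,s)$ be the smaller of $|\{s':(j,s')\in E,\ s'\succeq_js\}|$ and $|\{s':(j,s')\in E,\ s\succeq_js'\}|$.
> 2. Choose a column $s$ maximizing $w(s)=\sum_{j:(j,s)\in E}w(j,s)$. Let $j^*$ be a weighted median of $\{j:(j,s)\in E\}$ in the order $\succeq_s$, with weights $w(j,s)$. Query $d(j^*,s)$.
> 3. If $d(j^*,s)\le\theta$, close every $(j,s')\in E$ with $j\succeq_sj^*$ and $s'\succeq_js$. Otherwise, close every $(j,s')\in E$ with $j^*\succeq_sj$ and $s\succeq_js'$.

**Lemma 2.2.** *After Threshold, each $s\in K$ has fewer than $\tau$ agents $j\in R$ with $d(j,s)\le\theta<\bar d(j,s)$. Let $a=|R|/\tau$. The mechanism makes no queries if $a<1$, and $O(a\log(2+|K|/a))$ queries otherwise.*

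*Proof.* A pair closed in the first case of step 3 satisfies $\bar d(j,s')\le\bar d(j,s)\le\bar d(j^*,s)\le\theta$. A pair closed in the second case satisfies $d(j,s')\ge d(j,s)\ge d(j^*,s)>\theta$. So only open pairs can have $d\le\theta<\bar d$, which proves the first statement.

If $a<1$, no column is active, so assume $a\ge1$. Consider an iteration with $H$ active columns, and let $\Phi=|E|$. A row with $m$ pairs in $E$ has total weight $\sum_{i=1}^m\min\{i,m+1-i\}\ge m^2/4$. By Cauchy–Schwarz, the weight of $E$ is at least $\Phi^2/(4|R|)$, so $w(s)\ge\Phi^2/(4|R|H)$. Also $w(s)\ge\tau$, since every weight is at least $1$.

Either answer closes at least $w(s)/2$ pairs of $E$. As $H\le\min\{|K|,\Phi/\tau\}$, the iteration decreases $\Phi$ by at least
$$\max\Bigl\{\frac{\Phi^2}{8|R||K|},\ \frac{\Phi}{8a},\ \frac\tau2\Bigr\}.$$
By the first term, $1/\Phi$ grows by at least $1/(8|R||K|)$ per iteration. Thus $\Phi\le|R||K|/a$ after $\lceil8a\rceil$ iterations. By the second term, $\Phi\le|R|$ after another $O(a\log(2+|K|/a))$ iterations. By the third, $\lceil2a\rceil$ more iterations bring $\Phi$ to $0$. ∎

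### 2.2 Nets

**Lemma 2.3.** *Let $Y\subseteq\mathcal C$ be nonempty. With $O(|Y|)$ queries and in polynomial time, we can compute nested sets $\dots\subseteq N_{i+1}\subseteq N_i\subseteq\dots\subseteq Y$, indexed by $i\in\mathbb Z$, with the following properties. Write $\pi_i(y)=\mathit{top}_{N_i}(y)$.*

*(a) Distinct points of $N_i$ are more than $2^i$ apart under $d$, and $\bar d(y,\pi_i(y))\le2^i$ for all $y\in Y$.*

*(b) For an integer $g\ge1$, let $L_i^g=(N_i\setminus N_{i+g})\cup\pi_{i+g}(N_i\setminus N_{i+g})$. Then $\sum_i|L_i^g|\le2g|Y|$. Any two distinct points of $N_i$ at distance at most $2^{i+g-1}$ both lie in $L_i^g$.*

*Proof.* We grow a set $N$ from an arbitrary point of $Y$. The *cell* of $u\in N$ is $\{y\in Y:\mathit{top}_N(y)=u\}$. To *measure* $u$, query the distance from $u$ to her last-ranked cell member and store it as $\mu_u$. Each point is measured when it enters $N$. Cells only shrink, so $\bar d(u,y)\le\mu_u$ for all $y$ in the current cell of $u$.

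We run stages in decreasing order of $i$. In stage $i$, while some $u$ has $\mu_u>2^i$, we measure $u$ again. If the new value still exceeds $2^i$, we add the queried cell member to $N$. Otherwise we call the measurement *wasted*. Let $N_i$ be the set $N$ at the end of stage $i$. We skip stages in which nothing happens, and stop when all $\mu_u$ are $0$. Each iteration enlarges $N$ or lowers some $\mu_u$ to a smaller pairwise distance, so the process ends. A point added in stage $i$ is more than $2^i$ away from the current $N$. Part (a) follows.

For (b), each point belongs to $N_i\setminus N_{i+g}$ for at most $g$ indices $i$, which bounds the sum. Let $u\ne v$ be points of $N_i$ with $d(u,v)\le2^{i+g-1}$. If $u\notin N_{i+g}$, then $u\in L_i^g$. Otherwise $v\notin N_{i+g}$, and every point of $N_{i+g}\setminus\{u\}$ is more than $2^{i+g-1}$ away from $v$. Hence $u=\pi_{i+g}(v)\in L_i^g$. The same holds for $v$ by symmetry.

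It remains to count queries. At most $2|Y|$ measurements are not wasted. A point $u$ has at most one wasted measurement in stage $i$. Just before it, $\mu_u=d(u,y)>2^i$ for some $y\in Y$. Also $\mu_u\le2^{i+1}$, because all stored values and all distances from $Y$ to $N$ are at most $2^{i+1}$ once stage $i+1$ ends. Hence $\pi_i(y)\ne u$ and $d(u,\pi_i(y))\le3\cdot2^i$, so $u\in L_i^3$. By (b), at most $6|Y|$ measurements are wasted. ∎

## 3 Computing a coarse solution and an estimate of $\mathit{OPT}$

We first find a set $Y$ of $O(k\log n)$ centers that serves the agents well. We then approximate the distances within $Y$ using $O(|Y|)$ queries.

> **Mechanism Estimate**
>
> 1. Set $U\leftarrow\mathcal C$ and $Y\leftarrow\varnothing$. While $U\ne\varnothing$, let $m=|U|$ and do the following.
>    - For $x\in U$, let $\Gamma(x)$ consist of her $\lceil m/(8k)\rceil$ favorite members of $U$. Build $Z\subseteq U$ in $17k$ greedy steps, each adding a point that hits the most sets $\Gamma(x)$ not yet hit. Stop early if all are hit.
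>    - For each $z\in Z$, list $\{x\in U:\mathit{top}_Z(x)=z\}$ from nearest to farthest according to $\succeq_z$. Cut the list into consecutive blocks of size $\lceil m/(8|Z|)\rceil$, the last possibly smaller. Query the distance from $z$ to the last member of each block, and give this value as a *label* to the whole block.
>    - Remove from $U$ the $\lceil m/2\rceil$ agents with the smallest labels, and add $Z$ to $Y$.
> 2. Compute the nets of $Y$. For each nonempty $L_i^4$, run Threshold$(L_i^4,L_i^4,2^{i+3},1)$.
> 3. Run a deterministic constant-factor algorithm for $\ell$-centrum [4] on $\bar d$. Return its output $B$ and the value $V=\mathrm{Top}_\ell(\bar d(\mathcal C,B))$.

**Theorem 3.1.** *Estimate is deterministic, runs in polynomial time, and makes $O(k\log n)$ queries. Its output satisfies $\mathit{OPT}\le\mathrm{Top}_\ell(d(\mathcal C,B))\le V=O(\mathit{OPT})$.*

The proof uses one lemma for each of the first two steps.

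**Lemma 3.2.** *After step 1, $\mathrm{Top}_\ell(\bar d(\mathcal C,Y))\le16\,\mathit{OPT}$.*

*Proof.* Let $o_1\ge\dots\ge o_n$ be the agents' costs under $S^*$. Consider an iteration with $|U|=m$, and let $\mu=o_{\lceil m/8\rceil}$. Group the agents of $U$ whose cost is at most $\mu$ by their favorite in $S^*$. Each group has diameter at most $2\mu$. Each of the following four sets has fewer than $m/8$ members.

- The agents whose cost exceeds $\mu$.
- The agents in groups of size less than $\lceil m/(8k)\rceil$.
- The agents $x$ with $\Gamma(x)\cap Z=\varnothing$. Each greedy step hits at least a $1/(8k)$ fraction of the remaining sets, and $e^{-17/8}<1/8$.
- The agents with $d(x,Z)\le2\mu$ whose label exceeds $2\mu$. In each list they form a proper subset of a single block.

An agent of $U$ outside the first three sets has $d(x,Z)\le2\mu$. So more than $m/2$ agents have label at most $2\mu$. Every agent $x$ removed in this iteration therefore has $\bar d(x,Y)\le2o_{\lceil m/8\rceil}$.

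Number the agents $x_1,\dots,x_n$ in reverse order of removal. Agent $x_p$ is removed when $m\ge p$, so $\bar d(x_p,Y)\le2o_{\lceil p/8\rceil}$. These bounds are non-increasing in $p$, and the first $\ell$ of them sum to at most $16\,\mathit{OPT}$. ∎

**Lemma 3.3.** *After step 2, $\bar d(y,y')\le5\,d(y,y')$ for all $y,y'\in Y$.*

*Proof.* Suppose $2^{i+1}<d(y,y')\le2^{i+2}$. Then $\pi_i(y)$ and $\pi_i(y')$ are distinct and at most $2^{i+3}$ apart, so both lie in $L_i^4$. By Lemma 2.2, their $\bar d$-distance is at most $2^{i+3}$. Thus $\bar d(y,y')\le2^{i+3}+2^{i+1}<5\,d(y,y')$.

If $d(y,y')=0$, then $\pi_i(y)=\pi_i(y')$ for all sufficiently small $i$, and so $\bar d(y,y')=0$. ∎

*Proof of Theorem 3.1.* Step 1 has $O(\log n)$ iterations, each making at most $9|Z|=O(k)$ queries. By Lemmas 2.2 and 2.3, step 2 makes $O(|Y|)=O(k\log n)$ queries.

Consider the committee $\{\mathit{top}_Y(s):s\in S^*\}$. For an agent $j$, let $s=\mathit{top}_{S^*}(j)$, $s'=\mathit{top}_Y(s)$ and $y=\mathit{top}_Y(j)$. Then $d(y,s')\le2d(y,s)\le2\bar d(j,Y)+2d(j,s)$. By Lemma 3.3,
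$$\bar d(j,s')\le\bar d(j,Y)+5d(y,s')\le11\,\bar d(j,Y)+10\,d(j,S^*).$$
Lemma 3.2 now gives $\mathit{OPT}(\bar d)\le186\,\mathit{OPT}$, so $V=O(\mathit{OPT})$. The other inequalities hold because $B$ is a committee and $d\le\bar d$. ∎

If $V=0$, then $\mathit{OPT}(\bar d)=0$ and we are done. From now on we assume $V>0$.

## 4 Mechanisms with distortion $1+\varepsilon$ and $2+\varepsilon$

In this section, $\varepsilon=2^{-h}$ for an integer $h\ge3$. We prove ratios $1+O(\varepsilon)$ and $2+O(\varepsilon)$, and the stated theorems follow by rescaling $\varepsilon$.

Both mechanisms use the following subroutine. It sharpens $\bar d$ on behalf of a given set $W$ of agents.

> **Mechanism Refine$(B,V,W)$**
>
> **Input:** $B\subseteq\mathcal C$ with $|B|\le2k$, a value $V>0$ with $\mathrm{Top}_\ell(d(\mathcal C,B))\le V$, and $W\subseteq\mathcal C$.
>
> Let $t=V/\ell$, $b(x)=\mathit{top}_B(x)$, and $M=\lceil\log_{1+\varepsilon}(2/\varepsilon^2)\rceil+1$.
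>
> 1. **Labels.** For each $b\in B$, list $\{x:b(x)=b\}$ from farthest to nearest according to $\succeq_b$. Query the distance from $b$ to the agent in position $1$. After querying position $m$, query position $m+\lceil\varepsilon m\rceil$, until the list ends. The *label* $r_x$ is the larger of $t$ and the answer at the last queried position that is not after $x$.
>
> 2. **Searches.** Compute the nets of $B$. For $u\in N_i$, let $X(u,i)=\{x\in\mathcal C:\pi_i(b(x))=u,\ r_x>2^i\}$. Call $(u,i)$ *live* if at least one of the following holds:
>    - (i) $\varepsilon t/2<2^i<t$;
>    - (ii) $u\in L_i^{2h+5}$;
>    - (iii) $2^i\ge t$ and $2^i|X(u,i)|\ge\varepsilon^2V/k$.
>
>    For each live pair $(u,i)$, run $\mathrm{Search}(u,m2^i)$ for $m=1,\dots,4/\varepsilon$.
>
> 3. **Thresholds.** For each integer $p\ge0$, let
>    $$W_p=\{j\in W:2^pt\le r_j<2^{p+1}t\},\qquad\tau_p=\max\Bigl\{1,\frac{\varepsilon\ell}{hMk2^p}\Bigr\},$$
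>    and let $\Theta_p=\{\varepsilon2^pt(1+\varepsilon)^m:m=0,\dots,M-1\}$. For each nonempty $W_p$ and each $\theta\in\Theta_p$, run Threshold$(W_p,\mathcal C,\theta,\tau_p)$.

Let $\psi(a)=a\log(2+n/a)$, with $\psi(0)=0$. This function is increasing, and $\psi(\kappa a)\le\kappa\psi(a)$ for $\kappa\ge1$.

**Theorem 4.1.** *Refine is deterministic, runs in polynomial time, and makes $O\bigl(\varepsilon^{-3}h^3(k\log n+\psi(|W|/\lambda))\bigr)$ queries. Afterwards, for every committee $S$ there are a committee $S'\supseteq S\cap B$ and a vector $\eta\ge0$ with $\mathrm{Top}_\ell(\eta)\le32\varepsilon V$ such that*
$$\bar d(j,S')\le(1+10\varepsilon)\,d(j,S)+\eta_j\qquad\text{for all }j\in W.$$

We derive the two upper bounds first, and prove Theorem 4.1 in Section 4.3.

### 4.1 Black-box reduction: distortion $1+\varepsilon$

*Proof of Theorem 1.1.* Obtain $(B,V)$ from Estimate, run Refine$(B,V,\mathcal C)$, and return $\bar d$. Since $\psi(n/\lambda)=O(\frac n\lambda\log2\lambda)$, the query bound follows from Theorems 3.1 and 4.1. Taking $S=S^*$ in Theorem 4.1 gives
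$$\mathit{OPT}(\bar d)\le(1+10\varepsilon)\mathit{OPT}+32\varepsilon V=(1+O(\varepsilon))\mathit{OPT}.$$
As $d\le\bar d$, a $\rho$-approximate committee for $\bar d$ has true cost at most $\rho\cdot\mathit{OPT}(\bar d)$. ∎

### 4.2 Sampling: distortion $2+\varepsilon$ for every $\ell$

To avoid the term $n/\lambda$, we shrink $W$ before calling Refine.

> **Mechanism Sample-Refine**
>
> 1. Obtain $(B,V)$ from Estimate, and let $t=V/\ell$.
> 2. For each $T\in\{\varepsilon t,2\varepsilon t,\dots,t\}$, perform $\lceil\log(1/\delta)\rceil$ independent trials of the following.
>    - Set $W\leftarrow\mathcal C$ and $P\leftarrow\varnothing$.
>    - While $|W|>2k\ell$ and $|P|<k$, add a uniformly random $x\in W$ to $P$, run $\mathrm{Search}(x,2T)$, and remove the agents found from $W$.
>    - If $|W|\le2k\ell$, run Refine$(B\cup P,V,W)$.
> 3. Return $\bar d$.

*Proof of Theorem 1.2.* Each call to Refine has $|W|/\lambda\le2k^2$. A trial therefore makes $O(\varepsilon^{-3}h^3k^2\log n)$ queries, and the query bound follows.

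Let $t^*$ be the $\ell$-th largest cost under $S^*$. Since $t^*\le\mathit{OPT}/\ell\le t$, some guess $T$ satisfies $t^*\le T\le t^*+\varepsilon t$. Fewer than $\ell$ agents have $d(j,S^*)>T$. In a trial for $T$, each sample is such an agent with probability less than $1/(2k)$. With probability at least $1-\delta$, some trial for $T$ samples none of them. Fix such a trial.

The points of $P$ are pairwise more than $2T$ apart, so they have distinct favorites in $S^*$. If $|P|=k$, then every member of $S^*$ is within $T$ of $P$. In that case all agents with $d(j,S^*)\le T$ have been removed, and $|W|<\ell$. So Refine is called, however the loop ends.

Form $S$ from $S^*$ by replacing $\mathit{top}_{S^*}(x)$ with $x$ for each $x\in P$. Then $d(j,S)\le d(j,S^*)+T$ for all $j$. Let $S'\supseteq P$ and $\eta$ be given by Theorem 4.1. Agents outside $W$ have $\bar d(j,P)\le2T$. Hence every agent $j$ satisfies
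$$\bar d(j,S')\le(1+10\varepsilon)\bigl(T+\max\{d(j,S^*),T\}\bigr)+\eta_j.$$
The $\ell$ largest costs under $S^*$ are all at least $T-\varepsilon t$. So both $\ell T$ and the $\mathrm{Top}_\ell$-value of $(\max\{d(j,S^*),T\})_j$ are at most $\mathit{OPT}+\varepsilon V$. It follows that $\mathit{OPT}(\bar d)\le(2+O(\varepsilon))\mathit{OPT}$. The other trials can only decrease $\bar d$. ∎

### 4.3 Analysis of Refine: Proof of Theorem 4.1

Here $\bar d$ denotes the ceiling metric at the end of Refine. Define
$$\Delta_x=\max\{d(x,B),t\},\qquad e_x=r_x-\Delta_x.$$
By Fact 2.1, $\bar d(x,b(x))\le r_x$, and hence $e_x\ge0$.

**Definition 4.2.** An agent $x$ is *anchored* if $\bar d(x,b(x))\le d(x,B)+3\varepsilon\Delta_x$.

Every member of $B$ is anchored. We show that $\bar d$ is accurate for distances to $B$ (Lemma 4.5), that unanchored candidates are dispensable (Lemma 4.6), and that $\bar d$ is accurate for most distances to each anchored candidate (Lemma 4.7).

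**Claim 4.3.** *We have $\sum_xe_x\le\varepsilon V$, $\ \sum_{x:r_x>t}r_x\le2V$, and $\mathrm{Top}_\ell(r)\le3V$.*

*Proof.* Fewer than $\ell$ agents have $d(x,B)>t$, so their distances to $B$ sum to at most $V$.

Fix $\theta\ge t$ and the list of some $b\in B$. Suppose that $q$ of its members are farther than $\theta$ from $b$. If $q=0$, no label in this list exceeds $\theta$. Otherwise, let $m\le q$ be the last queried position among those members. At most $m+\lceil\varepsilon m\rceil-1\le(1+\varepsilon)q$ labels in the list exceed $\theta$. Summing over the lists gives
$$|\{x:r_x>\theta\}|\le(1+\varepsilon)\,|\{x:d(x,B)>\theta\}|\qquad(\theta\ge t).\tag{1}$$
Integrating over $\theta\ge t$ yields $\sum_x(r_x-t)\le(1+\varepsilon)\sum_x(\Delta_x-t)$. Since $\sum_x(\Delta_x-t)\le V$, this proves the first bound. Adding $t$ times inequality (1) at $\theta=t$ gives $\sum_{x:r_x>t}r_x\le(1+\varepsilon)V$, which proves the second. Finally, $\mathrm{Top}_\ell(r)\le\ell t+2V=3V$. ∎

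**Claim 4.4.** *Let $x\in\mathcal C$, $b\in B$ and $D=\max\{d(x,b),t\}$. Let $i$ be the integer with $\varepsilon D/2<2^i\le\varepsilon D$, and let $u=\pi_i(b)$.*

*(a) If $(u,i)$ is live, then $\bar d(x,b)\le d(x,b)+3\varepsilon D$.*

*(b) Otherwise, $D=d(x,b)$ and $D\,|X(u,i)|\le2\varepsilon V/k$. Moreover, $\pi_i(b')=u$ for every $b'\in B$ with $d(b,b')\le4D/\varepsilon$.*

*Proof.* (a) We have $d(u,x)\le d(x,b)+2^i\le(4/\varepsilon)2^i$. The searches at $(u,i)$ therefore ensure $\bar d(u,x)\le d(u,x)+2^i$. Together with $\bar d(u,b)\le2^i$, this gives $\bar d(x,b)\le d(x,b)+3\cdot2^i$.

(b) Since $2^i>\varepsilon t/2$ and condition (i) fails, we have $2^i\ge t$. Hence $D>t$, and so $D=d(x,b)$. The bound on $D\,|X(u,i)|$ holds because (iii) fails and $D<2^{i+1}/\varepsilon$. For $b'$ as in the statement,
$$d(u,\pi_i(b'))\le4D/\varepsilon+2^{i+1}\le(8/\varepsilon^2+2)2^i\le2^{i+2h+4}.$$
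As (ii) fails, Lemma 2.3(b) forces $\pi_i(b')=u$. ∎

**Lemma 4.5.** *For all $x\in\mathcal C$ and $b\in B$,*
$$\bar d(x,b)\le(1+5\varepsilon)\max\{d(x,b),t\}+e_x.$$
*If $x$ is anchored, the term $e_x$ can be omitted.*

*Proof.* Take $D,i,u$ as in Claim 4.4. If $(u,i)$ is live, part (a) suffices. Otherwise, since $d(b,b(x))\le2D$, part (b) gives $\pi_i(b(x))=u$. Thus $\bar d(b,b(x))\le2^{i+1}\le2\varepsilon D$.

As $\Delta_x\le D$, we have $\bar d(x,b(x))\le r_x\le D+e_x$. If $x$ is anchored, we also have $\bar d(x,b(x))\le(1+3\varepsilon)D$. The triangle inequality gives both statements. ∎

**Lemma 4.6.** *If $s$ is not anchored, then*
$$\sum_{j\in\mathcal C}\bigl(d(j,b(s))-(1+\varepsilon)d(j,s)\bigr)^+\le2\varepsilon V/k.$$

*Proof.* Apply Claim 4.4 to $x=s$ and $b=b(s)$, so that $D=\Delta_s$. The pair $(u,i)$ is not live, since otherwise $s$ would be anchored. Thus $D=d(s,b)$, and each summand is at most $D$. By Claim 4.4(b), it suffices to show that every $j$ with a positive summand lies in $X(u,i)$.

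Such an agent has $d(j,s)<D/\varepsilon$, because $d(j,b)\le d(j,s)+D$. Hence $d(b,b(j))\le2d(j,b)\le4D/\varepsilon$, and so $\pi_i(b(j))=u$.

She also has $d(j,b)>d(j,s)$, which implies $d(j,b)>D/2$. If $r_j\le2^i$, then the path $j,b(j),u,b$ would give $d(j,b)\le3\cdot2^i\le3\varepsilon D<D/2$. So $r_j>2^i$, and $j\in X(u,i)$. ∎

**Lemma 4.7.** *For every anchored $s$, there is a set $F_s\subseteq W$ with $\sum_{j\in F_s}r_j\le6\varepsilon V/k$ such that every $j\in W$ satisfies*
$$\bar d(j,s)\le(1+8\varepsilon)d(j,s)+3\varepsilon r_j+e_j+3r_j\cdot\mathbf 1[j\in F_s].$$

*Proof.* Let $j\in W$ and $D=d(j,s)$. We have $\max\{d(s,b(j)),t\}\le D+r_j$. Applying Lemma 4.5 to the anchored agent $s$ gives
$$\bar d(j,s)\le r_j+\bar d(s,b(j))\le(1+5\varepsilon)D+3r_j.\tag{2}$$
In particular, the desired inequality holds for every agent that we place in $F_s$. We distinguish three cases.

*Case 1: $r_j\le\varepsilon D$.* Then (2) gives $\bar d(j,s)\le(1+8\varepsilon)D$.

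*Case 2: $\Delta_s\le\varepsilon r_j$.* We route through $b(s)$. By Lemma 4.5 and Definition 4.2,
$$\bar d(j,s)\le(1+5\varepsilon)(D+\Delta_s)+e_j+(1+3\varepsilon)\Delta_s\le(1+5\varepsilon)D+e_j+3\varepsilon r_j.$$

*Case 3: $D<r_j/\varepsilon$ and $r_j<\Delta_s/\varepsilon$.* Let $j\in W_p$. The largest element of $\Theta_p$ is at least $2^{p+1}t/\varepsilon>D$. Let $\theta$ be the smallest element of $\Theta_p$ that is at least $D$. Then $\theta\le(1+\varepsilon)D+\varepsilon r_j$. If $\bar d(j,s)\le\theta$, we are done. Otherwise we place $j$ in $F_s$ and charge her to the pair $(p,\theta)$.

It remains to bound the labels in $F_s$. By Lemma 2.2, fewer than $\tau_p$ agents are charged to $(p,\theta)$, and so none are if $\tau_p=1$. Their labels therefore sum to at most
$$\frac{\varepsilon\ell}{hMk2^p}\cdot2^{p+1}t=\frac{2\varepsilon V}{hMk}.$$
In Case 3 we have $\Delta_s\le D+r_j<2r_j/\varepsilon$, so $r_j\in(\varepsilon\Delta_s/2,\ \Delta_s/\varepsilon)$. This interval meets the label ranges of at most $2h+2\le3h$ classes $W_p$. At most $3hM$ pairs $(p,\theta)$ are thus charged, for a total of at most $6\varepsilon V/k$. ∎

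*Proof of Theorem 4.1.* For $s\in S$, let $s'=s$ if $s$ is anchored, and $s'=b(s)$ otherwise. The committee $S'=\{s':s\in S\}$ contains $S\cap B$, and all its members are anchored.

For $j\in W$, let $s=\mathit{top}_S(j)$ and $f_j=(d(j,s')-(1+\varepsilon)d(j,s))^+$. Lemma 4.6 gives $\sum_{j\in W}f_j\le2\varepsilon V$. Apply Lemma 4.7 to $s'$. Since $1+8\varepsilon\le2$ and $(1+8\varepsilon)(1+\varepsilon)\le1+10\varepsilon$, the required inequality holds with
$$\eta_j=2f_j+3\varepsilon r_j+e_j+3r_j\cdot\mathbf 1[j\in F_{s'}].$$
Set $\eta_j=0$ for $j\notin W$. By Claim 4.3 and Lemma 4.7, $\mathrm{Top}_\ell(\eta)\le(4+9+1+18)\varepsilon V=32\varepsilon V$.

*Query complexity.* Step 1 makes $O(\varepsilon^{-1}k\log n)$ queries.

In step 2, the nets cost $O(k)$ queries, and $O(hk)$ pairs satisfy (i) or (ii). For each $i$, the sets $X(u,i)$ are disjoint. Summing a geometric series for each agent gives
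$$\sum_{i:2^i\ge t}\ \sum_{u\in N_i}2^i|X(u,i)|\le\sum_{x:r_x>t}2r_x\le4V.$$
So at most $4k/\varepsilon^2$ pairs satisfy (iii), and step 2 makes $O(\varepsilon^{-3}k\log n)$ queries.

For step 3, let $\kappa=2hM/\varepsilon$. By Claim 4.3,
$$\sum_{p\ge1}\frac{|W_p|}{\tau_p}\le\frac{hMk}{\varepsilon V}\sum_{x:r_x>t}r_x\le\kappa k.$$
By Lemma 2.2, the classes $p\ge1$ cost $O(M\kappa k\log n)$ queries together. For $p=0$, we have $\tau_0\ge\frac{\varepsilon}{hM}\max\{1,\ell/k\}\ge\lambda/\kappa$, so this class costs $O(M\kappa\,\psi(|W|/\lambda))$ queries. Finally, $M=O(h/\varepsilon)$, and hence $M\kappa=O(\varepsilon^{-3}h^3)$.

All labels lie in $[t,2V]$, so only $O(\log 2\ell)$ scales need to be examined for (iii) and in step 3. The running time is therefore polynomial. ∎

## 5 Lower bounds: Proof of Theorem 1.3

Both parts use random instances with a fixed preference profile. By Yao's principle, it suffices to consider deterministic mechanisms.

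Divide the agents into $k$ *islands*, each of size at least $\lfloor n/k\rfloor$. Agents in different islands are at distance $3n$. Each island contains $G$ disjoint *groups* made of *hubs* and *leaves*. Its remaining agents are leaves belonging to no group. Within an island, distances are as follows.

- Two hubs are at distance $1$, and two leaves are at distance $2$.
- A hub and a leaf outside her group are at distance $1$.
- A hub and a leaf of her group are at a random distance in $[1,2]$, specified below.

All nonzero distances within an island lie in $[1,2]$, so this is a metric. The islands are drawn independently, and each has one distinguished hub, its *winner*.

Each agent ranks herself first and the other islands last. Within her island, a hub ranks the leaves of her group last. A leaf ranks the hubs outside her group, then the hubs of her group, and then the other leaves.

A query *probes* a hub if it asks for her distance to a leaf of her group. The answers to all other queries are known in advance. We let the mechanism finish by probing each hub that it outputs, so it makes at most $Q+k$ probes. Let $q=4(Q+k)/k$.

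**Claim 5.1.** *Suppose that, for each island, the winner is probed within the first $q$ probes into that island with probability at most $1/10$. Then, with probability at least $3/5$, the output contains fewer than $k/2$ winners.*

*Proof.* Fewer than $k/4$ islands receive more than $q$ probes. By Markov's inequality, with probability at least $3/5$, fewer than $k/4$ islands have their winner probed within their first $q$ probes. Every winner in the output belongs to an island of one of these two kinds. ∎

In both constructions, $0<\mathit{OPT}\le9\ell/8$. A committee that misses an island costs at least $3n\ge2\,\mathit{OPT}$. We may therefore restrict attention to outputs with exactly one member in each island.

*Proof of Theorem 1.3(a).* Each group has one hub and $2\lambda$ leaves, and $G=\lfloor\lfloor n/k\rfloor/(2\lambda+1)\rfloor$. The winner is a uniformly random hub of the island. She is at distance $1$ from the leaves of her group, while every other hub is at distance $2$ from the leaves of hers. The rankings are consistent with every choice of winners.

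Since $k\lambda\le k+\ell\le2cn$, for small $c$ we have $G\ge n/(12k\lambda)\ge1/(24c)$. Hence $q=4Q/k+4\le144cG$. Fix the random choices in all islands but one. In the remaining island, every probe returns $2$ until the winner is probed. She is therefore found within $q$ probes with probability at most $q/G$, which is at most $1/10$ for small $c$. Claim 5.1 applies.

The committee of winners costs at most $\ell$. An island represented by anyone else has at least $2\lambda$ agents who pay $2$. If this happens in more than $k/2$ islands, at least $k\lambda\ge\ell$ agents pay $2$, and the cost is at least $2\ell$. ∎

*Proof of Theorem 1.3(b).* Let $\lambda_0$ be a sufficiently large absolute constant. If $\lambda<\lambda_0$, then $\ell\le\lambda_0k$, and the statement follows from (a) after decreasing $c$. So assume $\lambda\ge\lambda_0$, and let $w=\lfloor\lambda/8\rfloor$. Then $\ell/16\le kw\le\ell/4$.

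Each group has hubs $a_1,\dots,a_w$ and two sets $P,P'$ of $w$ leaves each. We take $G=\lfloor\lfloor n/k\rfloor/(3w)\rfloor$. Since $n/k\ge4w$, we have $G\ge\max\{1,n/(2k\lambda)\}$.

Each group independently draws a uniform *cut* $z\in\{1,\dots,w\}$. The distances from $a_i$ to the leaves in $P$ and in $P'$ are, respectively,
$$(1,\,2)\quad\text{if }i\le z,\qquad\qquad(\tfrac32,\,\tfrac32)\quad\text{if }i>z.$$
We then choose one group of the island uniformly at random. Its hub $a_z$ is the winner, and her distances are changed to $(1,\frac32)$.

Hubs rank $P$ above $P'$. Leaves in $P$ rank the hubs of their group by increasing index, and leaves in $P'$ rank them by decreasing index. These rankings are consistent with all outcomes, with or without the change at the winner.

*Finding the winner.* Fix the random choices in all islands but one. Consider the *null run*, in which that island has the same cuts but the winner's distances are left unchanged. It makes the same queries as the real run up to and including the first probe of the winner. It is also independent of which group was chosen. Stop it after $\lfloor q\rfloor$ probes into the island, and let $m=\lfloor\frac12\log w\rfloor$.

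Consider one group, and fix the cuts of the others. Each probe into this group has two possible answers. So, over all values of its cut $z$, the first $m$ probes into the group involve fewer than $2^m\le\sqrt w$ distinct hubs. They include $a_z$ with probability at most $1/\sqrt w$.

At most $q/m$ groups receive more than $m$ probes in the stopped run. The winner is thus probed within the first $q$ probes with probability at most
$$\frac1{\sqrt w}+\frac q{mG}\le\frac1{\sqrt w}+\frac{8c\log2\lambda}{m}+\frac4m.$$
For large $\lambda_0$, we have $m\ge\frac14\log2\lambda$. The right side is then at most $1/10$ when $\lambda_0$ is large and $c$ is small. Claim 5.1 applies.

*Comparing costs.* Let $\ell'=\min\{\ell,n-k\}$. For $c\le\frac12$, we have $\ell'\ge\ell/2\ge2kw$. The committee of winners costs $\ell'+kw/2\le9\ell/8$.

Now take any committee with one member in each island. Every non-member pays at least $1$; call the amount above $1$ her *excess*. In each island, we can select at most $2w$ non-members whose total excess is $w/2$ if the winner is elected, and at least $w$ otherwise. Extend the selection to $\ell'$ non-members. If fewer than $k/2$ winners are elected, these agents pay at least $\ell'+kw/2+kw/4$ in total. The cost ratio is then at least
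$$1+\frac{kw/4}{9\ell/8}\ge1+\frac1{72}.\qquad∎$$

## 6 Conclusions

When agents rank one another, a deterministic mechanism can elect a $(1+\varepsilon)$-optimal committee under the $\mathrm{Top}_\ell$ objective. For small fixed $\varepsilon$ and $k\le n^{1-\Omega(1)}$, its number of queries is optimal up to a constant factor. When $k$ is fixed and $\ell\le n^{1-\Omega(1)}$, polylogarithmically many queries achieve every constant distortion above $2$, and none below $2$.

We have not optimized the dependence on $\varepsilon$, and the additive term $k\log n$ need not match our lower bound when $k=n^{1-o(1)}$. We also leave open whether distortion $2+\varepsilon$ can be achieved for every $\ell$ deterministically with $\mathrm{poly}(k,\log n)$ queries, or with only $O_\varepsilon(k\log n)$ queries.

## References

[1] E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence*, 2018.

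[2] J. Burkhardt, I. Caragiannis, K. Fehrs, M. Russo, C. Schwiegelshohn, and S. Shyam. Low-distortion clustering with ordinal and limited cardinal information. *AAAI*, 2024. arXiv:2402.04035.

[3] I. Caragiannis, N. Shah, and A. A. Voudouris. The metric distortion of multiwinner voting. arXiv:2201.13332.

[4] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.

[5] C.-L. Chang. A lower bound for metric 1-median selection. arXiv:1401.2195.

[6] M. Costa and E. Farokhnejad. Deterministic $k$-median clustering in near-optimal time. arXiv:2504.15115.

[7] H. Ding, H. Yu, and Z. Wang. Greedy strategy works for $k$-center clustering with outliers and coreset construction. *ESA*, 2019.

[8] D. Fotakis, L. Gourvès, and P. Patsilinakos. On the distortion of committee election with 1-Euclidean preferences and few distance queries. arXiv:2408.11755.

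[9] G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences*, 1982.

[10] A. Gadekar, A. Gionis, S. Thejaswi, and S. Tu. Fair committee selection under ordinal preferences and limited cardinal information. arXiv:2512.24934.

[11] V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. *FOCS*, 2020.

[12] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.

[13] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 2006.

[14] N. Linial and M. Saks. Searching ordered structures. *Journal of Algorithms*, 1985.

[15] R. R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *UAI*, 2002.

[16] A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. *Cooperative Information Agents*, 2006.

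[17] H. Pulyassary and C. Swamy. Constant-factor distortion mechanisms for $k$-committee election. *AAAI*, 2025. arXiv:2501.19148.
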